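# ON THE EXACT RATE OF CONVERGENCE OF MATRIX SPLITTING ALGORITHMS FOR CONSTRAINED QUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider minimizing a convex quadratic function with Hessian $M$ over a polyhedral set by means of a regular splitting $M=B+C$. Luo and Tseng proved that the iterates converge linearly, at a rate that depends on the set. We ask how slow the constraints can make a given splitting.

When $M$ is positive definite, the answer is $w=\max|u^HCu|/|u^HBu|$, the maximum being over nonzero complex vectors. On every closed convex set, $r$ iterations multiply the cost gap by at most $12w^{2r}$. The factor $w^{2r}$ is attained on a plane when the splitting is applied to two copies of the variables. Thus equality constraints are already the worst case. When $M$ is singular, we determine the worst-case number of iterations up to an absolute factor, allowing unbounded solution sets and inexact subproblems. We also show that the best splitting with a prescribed sparsity pattern solves a single semidefinite program, and we relate the best triangular splitting to the angle between past and future of prediction theory.

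**KEY WORDS:** Matrix splitting, linear convergence, numerical radius, quadratic growth, linear complementarity.

## 1 Introduction

Consider a convex quadratic program whose Hessian $M$ is written as $B+C$. A matrix splitting algorithm solves it through a sequence of variational inequalities with matrix $B$. Gradient projection, the projected Gauss–Seidel and overrelaxation methods [Cry71], and their block versions are all of this form. Luo and Tseng [LuT90, Theorem 5.1] showed that every regular splitting converges linearly on every polyhedral set, even when $M$ is singular and the subproblems are solved inexactly (also see [LuT92]).

Since one splitting works for all constraint sets, it is natural to ask which sets are the worst for it and how bad they are. For symmetric $B$ this is classical, because the algorithm is then gradient projection in the metric of $B$. For non-symmetric $B$, one might expect repeated changes of the active face to slow the iterates far more than any single face can.

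The general rate estimates known to us do not answer this question. The error bound analyses of [LuT90], [WaL14] and [NNG19] estimate the progress made in one iteration. So does [YZSG18, Theorem 4], which treats splittings of overrelaxation type with $M$ positive definite. It obtains the factor $K/(1+K)$ per iteration, where $K$ is $\|C\|^2$ divided by the product of the least eigenvalues of $M$ and of the symmetric part of $B-C$. For unconstrained subspace correction, the best one-step factor is known exactly [XuZ02]. However, even the best one-step factor can predict the cube of the true number of iterations (Example 3.1). Li, Lestas and Nagahara [LLN25] transfer rate bounds from unconstrained to constrained first-order methods, but they do so by redesigning the projection step.

In this paper we answer the question for every regular splitting, without changing the algorithm.

Formally, our problem is
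$$\text{minimize}\quad f(x)=\tfrac12\langle x,Mx\rangle+\langle q,x\rangle\qquad\text{subject to}\quad x\in X,\tag{1.1}$$
under the following standing assumptions.

**Assumption 1.1.**

(a) $M$ is a real symmetric positive semi-definite $n\times n$ matrix, $X\subseteq\mathbb R^n$ is closed and convex, and the optimal solution set $X^*$ is nonempty.

(b) $(B,C)$ is a *regular splitting* of $M$. That is, $B$ and $C$ are real, $M=B+C$, and the symmetric part $S=B+B^T-M$ of $B-C$ is positive definite.

**Matrix Splitting Algorithm.** Starting from any $x^0\in X$, compute $x^{r+1}\in X$ satisfying
$$\langle Bx^{r+1}+Cx^r+q-h^r,\ y-x^{r+1}\rangle\ge0,\qquad\forall y\in X,\tag{1.2}$$
where, for a fixed $\eta\in[0,1)$, the error vector $h^r$ obeys
$$\|h^r\|_{S^{-1}}\le\frac\eta2\,\|x^{r+1}-x^r\|_S.\tag{1.3}$$

Here $\|x\|_A=\langle x,Ax\rangle^{1/2}$. The tolerance (5.5) of [LuT90] implies (1.3) for some $\eta<1$. We call the algorithm *exact* if $h^r=0$ for all $r$. Since $B+B^T$ is positive definite, (1.2) has a unique solution for each $h^r$.

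For a real matrix $A$ and $u\in\mathbb C^n$, write $A[u]=u^HAu$, where $u^H$ is the conjugate transpose. Our results are stated in terms of
$$w=\max_{u\ne0}\frac{|C[u]|}{|B[u]|},\qquad \kappa(\sigma)=\max_{u\neq0}\frac{|C[u]|^2}{S[u]\,(M[u]+\sigma S[u])}.\tag{1.4}$$
Both maxima are over complex vectors. We take $\sigma>0$, and allow $\sigma=0$ when $M$ is positive definite.

The number $w$ is the numerical radius of the pencil $\lambda B+C$ [LiR94]. Such quotients have long been used to study *linear* iterations (see [Kah58], [Eie93]). To treat the nonlinear iteration (1.2), we combine a theorem of Ando [And73] with multiplier and Parseval arguments of the kind used in control theory [ZaF68], [LRP16].

Section 2 collects the properties of $w$ that we need. Section 3 shows that $w$ is the worst-case rate when $M$ is positive definite. Section 4 shows that $1+\kappa(\sigma)$ governs the general case, where $\sigma$ is a quadratic growth constant. Section 5 finds the best splittings. Section 6 shows that the symmetry of $M$ is essential and lists what remains open.

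Throughout, $f^*$ is the optimal value of (1.1) and $\delta_r=f(x^r)-f^*$. For symmetric matrices, $A\succeq A'$ means that $A-A'$ is positive semi-definite. The average of a function of $\theta$ over $[-\pi,\pi]$ is denoted by $\operatorname{av}$.

## 2 The Numerical Radius of a Splitting

In this section we express $w$ through an ordinary numerical radius and interpret it as a rate of convergence on planes.

Since $C[u]=M[u]-B[u]$ and $M[u]$ is real, we have
$$|B[u]|^2-|C[u]|^2=M[u]\,S[u].\tag{2.1}$$
Hence, if $M$ is positive definite, then $w^2=\kappa(0)/(1+\kappa(0))<1$. Also, for $x\in X$ and $x^*\in X^*$,
$$f(x)-f^*=\langle\nabla f(x^*),x-x^*\rangle+\tfrac12M[x-x^*],\tag{2.2}$$
and both terms on the right are nonnegative. In particular, the difference of two optimal solutions lies in the null space of $M$.

We first recall the descent estimate from the proof of [LuT90, Theorem 5.1].

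**Lemma 2.1.** For all $r$, $\ \delta_r-\delta_{r+1}\ge\frac{1-\eta}2S[x^{r+1}-x^r]$.

**Proof.** Let $a=x^{r+1}-x^r$. Expanding $f$ gives
$$\delta_{r+1}-\delta_r=\langle Bx^{r+1}+Cx^r+q,a\rangle-\tfrac12S[a].$$
By (1.2) with $y=x^r$ and by (1.3), the first term is at most $\langle h^r,a\rangle\le\frac\eta2S[a]$. **Q.E.D.**

When $M$ is positive definite, we define a norm on the real $n\times n$ matrices by
$$\nu(A)=\max_{0\ne u\in\mathbb C^n}\frac{|A[u]|}{M[u]}.$$
The next lemma replaces the complex denominator in $w$ by a positive one.

**Lemma 2.2.** Let $M$ be positive definite, let $M=B+C$ be any real splitting, and let $\rho\in[0,1)$. Then the following are equivalent:

(a) $|C[u]|\le\rho|B[u]|$ for all $u\in\mathbb C^n$.

(b) $\nu\big(M-(1-\rho^2)B\big)\le\rho$.

Either condition implies that the splitting is regular.

**Proof.** For complex numbers $b$ and $c$,
$$|c+\rho^2b|^2-\rho^2|b+c|^2=(1-\rho^2)\,(|c|^2-\rho^2|b|^2).$$
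Take $b=B[u]$ and $c=C[u]$, and note that $C+\rho^2B=M-(1-\rho^2)B$. This proves the equivalence.

If (a) holds and $u\ne0$, then $B[u]\neq0$, since otherwise $M[u]=0$. Hence (2.1), which holds for any real splitting, gives $S[u]>0$. **Q.E.D.**

We next state Ando's theorem [And73] in its block matrix form (also see [Mat93]).

**Lemma 2.3.** Let $M$ be positive definite, $A$ real and $\rho\ge0$. Then $\nu(A)\le\rho$ if and only if there is a real symmetric matrix $Z$ such that
$$\begin{pmatrix}\rho M+Z&A\\A^T&\rho M-Z\end{pmatrix}\succeq0.\tag{2.3}$$

[The published statement has $M=I$, $\rho=1$ and $Z$ Hermitian. For $\rho>0$ our form follows by scaling, by congruence with $M^{1/2}$, and by averaging the block matrix with its complex conjugate. The case $\rho=0$ is trivial.]

The *doubled splitting* is the splitting $(B\oplus B,\ C\oplus C)$ of $M\oplus M$ on $\mathbb R^{2n}$. It treats two copies of the variables alike, and only the constraints couple them.

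**Lemma 2.4.**

(a) Doubling does not change $\kappa(\sigma)$. In particular, it does not change $w$ when $M$ is positive definite.

(b) Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and let $M[u]>0$. Let $q=0$ and let $X$ be the plane $X_u=\{\zeta u\mid\zeta\in\mathbb C\}$. Then the exact algorithm with the doubled splitting satisfies
$$\delta_r=\left|\frac{C[u]}{B[u]}\right|^{2r}\delta_0,\qquad\forall r.$$

**Proof.** (a) Let $H=M+\sigma S$. By (1.4) and the Cauchy–Schwarz inequality, any $u,u'\in\mathbb C^n$ satisfy
$$|C[u]+C[u']|^2\le\kappa(\sigma)\,(S[u]+S[u'])\,(H[u]+H[u']).$$
Equality is attained with $u'=0$.

(b) Under the identification, $B\oplus B$ acts on $\mathbb C^n$ as $B$ does, and likewise for $C$. The inner product becomes $\operatorname{Re}(y^Hx)$. With $x^r=\zeta_ru$, condition (1.2) reads $B[u]\zeta_{r+1}+C[u]\zeta_r=0$. Finally, $\delta_r=\frac12|\zeta_r|^2M[u]$. **Q.E.D.**

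## 3 Rate of Convergence in the Positive Definite Case

In this section we assume that $M$ is positive definite and that the algorithm is exact. We show that no convex set is slower than the worst of the planes $X_u$.

**Theorem 3.1.** For every closed convex $X$, every $q$ and every $x^0\in X$,
$$f(x^r)-f^*\le12\,w^{2r}\,\big(f(x^0)-f^*\big),\qquad\forall r\ge1.\tag{3.1}$$

**Proof.** If $w=0$, then $C=0$ and $x^1$ is optimal. So let $0<w<1$, and put
$$\beta=1-w^2,\qquad A=M-\beta B.$$
By Lemmas 2.2 and 2.3, (2.3) holds with $\rho=w$ for some $Z$. Let $P=(wM-Z)/(2w)$. The diagonal blocks of (2.3) show that $M\succeq P\succeq0$. Evaluating (2.3) at the vector $(z,-wa)$ and dividing by $2w$ gives
$$\Phi(z,a):=(M-P)[z]+w^2P[a]-\langle z,Aa\rangle\ge0,\qquad\forall z,a\in\mathbb R^n.\tag{3.2}$$

Let $x^*$ be the optimal solution, let $e^r=x^r-x^*$, and define
$$V_r=\langle\nabla f(x^*),e^r\rangle+P[e^r].$$
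From (2.2) and $M\succeq P\succeq0$ we have
$$0\le V_r\le2\delta_r,\qquad(M-P)[e^r]\ge2(\delta_r-V_r).\tag{3.3}$$

We first show that $V_r$ contracts by the factor $w^2$. Fix $r$, and let
$$a=e^{r+1}-e^r,\qquad z=e^{r+1}-w^2e^r.$$
The point $y=x^*+w^2e^r$ lies in $X$, so (1.2) gives
$$\langle\nabla f(x^*)+Be^{r+1}+Ce^r,\ z\rangle\le0.$$
Direct expansion shows that
$$\beta(Be^{r+1}+Ce^r)=Mz-Aa,\qquad P[z]-w^2P[a]=\beta\big(P[e^{r+1}]-w^2P[e^r]\big).$$
Combining the last three relations, we obtain
$$\Phi(z,a)\le\beta\,(w^2V_r-V_{r+1}).\tag{3.4}$$
In particular, $V_{r+1}\le w^2V_r$ [cf. (3.2)].

Since $P$ may be singular, this does not yet bound $\delta_r$. We next show that the cost falls quickly whenever it is large compared with $V_r$. From (3.2),
$$\Phi(a,a)=\beta(B-P)[a],\qquad\Phi(w^2a,a)=w^2\beta(B+P-M)[a],$$
so that
$$\beta S[a]=\Phi(a,a)+w^{-2}\Phi(w^2a,a).\tag{3.5}$$
Any nonnegative quadratic form satisfies $\Phi(p')\ge\frac23\Phi(p-p')-2\Phi(p)$. We apply this with $p=(z,a)$ to both terms in (3.5), noting that $z-a=\beta e^r$ and $z-w^2a=\beta e^{r+1}$. This yields
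$$\beta S[a]\ge\tfrac23\beta^2\Big((M-P)[e^r]+w^{-2}(M-P)[e^{r+1}]\Big)-2(1+w^{-2})\,\Phi(z,a).$$

Let $d_r=\delta_r/w^{2r}$ and $v_r=V_r/w^{2r}$. The above relation, together with Lemma 2.1, (3.3) and (3.4), gives
$$d_r-w^2d_{r+1}\ge\tfrac{2\beta}3\,(d_r-v_r+d_{r+1}-v_{r+1})-(1+w^2)(v_r-v_{r+1}).$$
In terms of $U_r=d_r+2v_r$, this reads
$$\big(1-\tfrac\beta3\big)U_{r+1}\le\big(1-\tfrac{2\beta}3\big)U_r+\beta(v_r+v_{r+1}).$$
By (3.3) and (3.4), $v_r\le v_0\le2\delta_0$ for all $r$, so the last term is at most $4\beta\delta_0$. Hence $U_r\le12\delta_0$ implies $U_{r+1}\le12\delta_0$. Since $U_0\le5\delta_0$ and $d_r\le U_r$, (3.1) follows by induction. **Q.E.D.**

The matrix $P$ depends on the splitting only, and not on $X$ or $q$. The test point $x^*+w^2e^r$ corresponds to the weighted off-by-one multiplier of [LRP16]. For affine $X$, the theorem can also be deduced, with 4 in place of 12, from the similarity theorem of Okubo and Ando [OkA75].

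We now show that $w$ cannot be improved.

**Theorem 3.2.** Let $q=0$.

(a) For the doubled splitting there is a plane $X$ on which $\delta_r=w^{2r}\delta_0$ for all $r$ and all $x^0\in X$.

(b) For the original splitting there is a subspace $X\subseteq\mathbb R^n$ of dimension one or two on which the iteration is linear, with spectral radius $\rho$ satisfying $1-\rho^2\le3(1-w^2)$.

**Proof.** Let $u$ attain the maximum that defines $w$, with $S[u]=1$. Part (a) follows from Lemma 2.4 (b).

For (b), let $L$ be the real span of $\operatorname{Re}u$ and $\operatorname{Im}u$. If $L$ is a line, then $X=L$ gives $\rho=w$. Otherwise, choose a basis of $L$ in which the forms $S$ and $M$ have matrices $I$ and $\operatorname{diag}(m_1,m_2)$. The bilinear forms $B$ and $C$ then have matrices
$$B_L=\frac12\begin{pmatrix}m_1+1&k\\-k&m_2+1\end{pmatrix},\qquad C_L=\frac12\begin{pmatrix}m_1-1&-k\\k&m_2-1\end{pmatrix}$$
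for some real $k$.

Let $\rho_0$, $\rho_1$, $\rho_2$ be the spectral radii of the iteration on $L$ and on its two axes. All three are less than one by Theorem 3.1. We have $\rho_0^2\ge\det C_L/\det B_L$ and $\rho_j=|m_j-1|/(m_j+1)$ for $j=1,2$. Therefore
$$\frac1{1-\rho_0^2}\ge\frac{k^2}{2(m_1+m_2)},\qquad\frac1{1-\rho_j^2}=\frac{(m_j+1)^2}{4m_j}.$$

Let $u_1,u_2$ be the coordinates of $u$. The number $m=M[u]=m_1|u_1|^2+m_2|u_2|^2$ lies between $m_1$ and $m_2$, and it is at least $(m_1+m_2)|u_1u_2|^2$. Using (2.1) and the convexity of $(m+1)^2/m$, we obtain
$$\frac1{1-w^2}=\frac{|B[u]|^2}m\le\frac{(m+1)^2}{4m}+\frac{k^2|u_1u_2|^2}m\le\max_{j=1,2}\frac1{1-\rho_j^2}+\frac2{1-\rho_0^2}.$$
Take for $\rho$ the largest of the three radii. **Q.E.D.**

The next example shows that Theorem 3.1 is out of reach of any estimate of the form $\delta_{r+1}\le c\,\delta_r$.

**Example 3.1.** For $t\ge1$, let
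$$M=\begin{pmatrix}t&0\\0&1/t\end{pmatrix},\qquad B=\frac12\begin{pmatrix}t+1&t\\-t&1+1/t\end{pmatrix},$$
so that $S=I$. Then
$$|C[u]|^2\le\tfrac14(M[u]-S[u])^2+t^2|u_1u_2|^2\le\tfrac54\,t\,M[u]S[u].$$
Thus $\kappa(0)\le5t/4$, and on every convex set the gap is halved in $O(t)$ iterations.

Now let $X=\mathbb R^2$, $q=0$, $a=(1,0)^T$ and $x^0=-M^{-1}Ba$. Then $x^1-x^0=a$ and $Mx^1=Ca$. Hence $\delta_0-\delta_1=\frac12$ and $\delta_1\ge t^3/8$, so $c\ge1-4/t^3$. A one-step estimate therefore needs at least order $t^3$ iterations to guarantee that the gap is halved.

## 4 Rate of Convergence in the Semi-Definite Case

In this section $M$ may be singular, $X^*$ may be unbounded, and the algorithm may be inexact. If $M$ is singular, then $w=1$, and the set $X$ must enter the rate. We show that it need enter only through the constant $\sigma$ below.

**Assumption 4.1.** There is a $\sigma>0$ such that
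$$f(x)-f^*\ge\frac\sigma2\min_{x^*\in X^*}S[x-x^*]\qquad\text{for all }x\in X\text{ with }f(x)\le f(x^0).$$

It is well known that this holds whenever $X$ is polyhedral. Indeed, fix $x^*\in X^*$. By (2.2), $X^*$ is cut out of $X$ by the equations $M^{1/2}(x-x^*)=0$ and $\langle\nabla f(x^*),x-x^*\rangle=0$. On the level set in question, the squared residuals of these equations sum to at most $(2+\delta_0)(f(x)-f^*)$. Hoffman's bound [Hof52] (see [LuT90, Lemma 2.2]) then supplies $\sigma$. Thus this section covers the whole setting of [LuT90, Theorem 5.1].

We abbreviate
$$H=M+\sigma S,\qquad\kappa=\kappa(\sigma),\qquad\Lambda=1+\kappa.$$
The definition of $\kappa$ controls only the quadratic form of $C$, whereas the algorithm produces the bilinear form. The next lemma bridges this gap.

**Lemma 4.1.**

(a) $S[y]\le4\Lambda H[y]$ for all $y\in\mathbb R^n$.

(b) $|\langle y,Cp\rangle|\le2\sqrt\kappa\,\|p\|_S\|y\|_H$ for all $y,p\in\mathbb R^n$ with $Mp=0$.

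(c) Every square summable sequence $\{y^r\}_{r\in\mathbb Z}$ in $\mathbb R^n$ satisfies
$$\Big|\sum_r\langle y^{r+1},C(y^{r+1}-y^r)\rangle\Big|^2\le\kappa\,\Big(\sum_rS[y^{r+1}-y^r]\Big)\Big(\sum_rH[y^r]\Big).$$

**Proof.** (a) We have
$$S[y]=M[y]-2C[y]\le H[y]+2\sqrt{\kappa S[y]H[y]}\le(1+2\kappa)H[y]+\tfrac12S[y].$$

(b) We may assume that $p$ and $y$ are nonzero. Since $H[p]=\sigma S[p]$, we may scale $p$ so that $\sigma S[p]=H[p]=H[y]$. Then $S[y]\le S[p]$. With $u_\theta=p+e^{i\theta}y$, we have $\langle y,Cp\rangle=\operatorname{av}(e^{i\theta}C[u_\theta])$. By (1.4) and the Cauchy–Schwarz inequality,
$$\langle y,Cp\rangle^2\le\kappa\,\operatorname{av}S[u_\theta]\ \operatorname{av}H[u_\theta]=\kappa\,(S[p]+S[y])(H[p]+H[y])\le4\kappa S[p]H[y].$$

(c) Let $\hat y(\theta)=\sum_ry^re^{ir\theta}$. By Parseval's identity, the three sums equal, respectively,
$$\operatorname{av}\big((1-e^{i\theta})C[\hat y]\big),\qquad\operatorname{av}\big(|1-e^{i\theta}|^2S[\hat y]\big),\qquad\operatorname{av}H[\hat y].$$
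Apply (1.4) at each $\theta$, and then the Cauchy–Schwarz inequality. **Q.E.D.**

**Theorem 4.1.** Under Assumption 4.1, the iterates generated by (1.2)–(1.3) satisfy
$$\sum_{r=1}^\infty\delta_r\le\frac{124\,(1+\kappa(\sigma))}{1-\eta}\,\delta_0.\tag{4.1}$$
Consequently $\delta_{r+N}\le\delta_r/2$ for all $r$, where $N=\lceil248(1+\kappa(\sigma))/(1-\eta)\rceil$.

**Proof.** Let $\bar x^r$ be the projection of $x^r$ onto $X^*$ in the norm $\|\cdot\|_S$. Put
$$e^r=x^r-\bar x^r,\qquad a^r=x^{r+1}-x^r,\qquad p^r=\bar x^{r+1}-\bar x^r.$$
Then $a^r=(e^{r+1}-e^r)+p^r$ and $Mp^r=0$ [cf. (2.2)].

Let $G$, $G_1$, $G_2$ be the sums over $r\ge0$ of $S[a^r]$, $S[e^{r+1}-e^r]$, $S[p^r]$, respectively. The firm nonexpansiveness of the projection and Lemma 2.1 give
$$G_1+G_2\le G\le\frac{2\delta_0}{1-\eta}.\tag{4.2}$$

Let $D_r=\langle\nabla f(x^r),e^r\rangle=\delta_r+\frac12M[e^r]$. By (2.2) and Assumption 4.1,
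$$\delta_r\le D_r\le2\delta_r,\qquad H[e^r]\le2D_r.\tag{4.3}$$
Since $Bx^{r+1}+Cx^r+q=\nabla f(x^{r+1})-Ca^r$, taking $y=\bar x^{r+1}$ in (1.2) yields
$$D_{r+1}\le\langle e^{r+1},Ca^r+h^r\rangle.\tag{4.4}$$
By (1.3), (4.3) and (4.4), $D_{r+1}$ is at most a constant times $S[a^r]$. Hence $D=\sum_{r\ge1}D_r$ is finite and $\{e^r\}$ is square summable. Summing (4.4) gives $D\le T_1+T_2+T_3$, where
$$T_1=\sum_{r\ge0}\langle e^{r+1},C(e^{r+1}-e^r)\rangle,\qquad T_2=\sum_{r\ge0}\langle e^{r+1},Cp^r\rangle,\qquad T_3=\sum_{r\ge0}\langle e^{r+1},h^r\rangle.$$
We bound each term with the help of the inequality $\sqrt{\xi\xi'}\le2\xi+\xi'/8$.

To bound $T_1$, extend the sequence backwards by $e^{-j}=t^je^0$, where $t=1-1/(4\Lambda)$. We have $1+t\ge7/4$, $H[e^0]\le4\delta_0$ and $S[e^0]\le16\Lambda\delta_0$ [cf. (4.3) and Lemma 4.1 (a)]. Also, $C[e^0]\ge-\frac12S[e^0]$. Therefore
$$\sum_{r<0}\langle e^{r+1},C(e^{r+1}-e^r)\rangle=\frac{C[e^0]}{1+t}\ge-\tfrac{32}7\Lambda\delta_0,$$
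$$\sum_{r<0}S[e^{r+1}-e^r]=\frac{1-t}{1+t}S[e^0]\le\tfrac{16}7\delta_0,\qquad\sum_{r\le0}H[e^r]=\frac{H[e^0]}{1-t^2}\le\tfrac{64}7\Lambda\delta_0.$$
Lemma 4.1 (c) and (4.3) now give
$$T_1\le\sqrt{\Lambda\big(G_1+\tfrac{16}7\delta_0\big)\big(2D+\tfrac{64}7\Lambda\delta_0\big)}+\tfrac{32}7\Lambda\delta_0\le2\Lambda G_1+\tfrac14D+11\Lambda\delta_0.$$

The term $T_2$ accounts for the motion of $\bar x^r$ within $X^*$. By Lemma 4.1 (b),
$$T_2\le\sqrt{4\Lambda G_2\cdot2D}\le8\Lambda G_2+\tfrac14D.$$
Finally, by (1.3) and Lemma 4.1 (a),
$$T_3\le\sqrt{\Lambda G\cdot2D}\le2\Lambda G+\tfrac14D.$$

Adding these bounds and using (4.2), we obtain
$$D\le40\Lambda G+44\Lambda\delta_0\le\frac{124\Lambda\delta_0}{1-\eta},$$
which proves (4.1). Since $\{\delta_r\}$ is nonincreasing, (4.1) bounds $N\delta_N$, so $\delta_N\le\delta_0/2$. The same argument applies with any $x^r$ as the starting point. **Q.E.D.**

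The order of this bound is right for each individual splitting.

**Theorem 4.2.** Let $\mu$ be the largest eigenvalue of $S^{-1}M$, and let $0<\sigma\le\mu/2$. For the doubled splitting and $q=0$, there is a plane $X$ on which Assumption 4.1 holds with this $\sigma$, and on which the exact algorithm needs at least $\kappa(\sigma)/18$ iterations to halve any positive gap.

**Proof.** Call $u\ne0$ *admissible* if $M[u]\ge\sigma S[u]$. Let $\kappa'$ be the maximum of $|C[u]|^2/(S[u]M[u])$ over admissible $u$. For a maximizer $u$, the plane $X_u$ satisfies Assumption 4.1. By Lemma 2.4 (b) and (2.1), on this plane
$$\delta_r=\Big(\frac{\kappa'}{1+\kappa'}\Big)^r\delta_0.$$
Halving the gap thus takes at least $\kappa'\ln2$ iterations, and it suffices to show that $\kappa\le12\kappa'$.

Now let $u$ attain the maximum defining $\kappa$, with $S[u]=1$. Let $y$ be a real vector with $My=\mu Sy$ and $S[y]=1$. After multiplying $u$ by a scalar of modulus one, we may assume that $\operatorname{Re}(y^TSu)=0$, and hence that $\operatorname{Re}(y^TMu)=0$.

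Put $u_\pm=u\pm\tau y$, where $\tau^2=\sigma/(\mu-\sigma)\le1$. Since $\tau^2\mu=\sigma(1+\tau^2)$, we have
$$S[u_\pm]=1+\tau^2\le2,\qquad M[u_\pm]=M[u]+\sigma(1+\tau^2)\le2H[u].$$
Thus $u_+$ and $u_-$ are admissible. So is $\tau y$, for which $S[\tau y]\le1$ and $M[\tau y]\le2H[u]$. From the identity $C[u]=\frac12(C[u_+]+C[u_-])-C[\tau y]$ we conclude that
$$\sqrt{\kappa H[u]}=|C[u]|\le(2+\sqrt2)\sqrt{\kappa'H[u]}.$$
Since $(2+\sqrt2)^2<12$, the claim follows. **Q.E.D.**

## 5 Optimal Splittings

In this section $M$ is positive definite, and we choose $B$ to minimize $w$. To keep (1.2) easy to solve, one restricts $B$ to a linear space $\mathcal B$ of real matrices, such as those with a given sparsity pattern. Minimizing the spectral radius of $B^{-1}C$ over such a space is in general a non-convex problem. Minimizing the worst-case constrained rate turns out to be a convex one.

**Theorem 5.1.** Let $d=\min_{A\in\mathcal B}\nu(M-A)$. There is a regular splitting with $B\in\mathcal B$ if and only if $d<1$. In that case the least value of $w$ over such splittings is $d$, and it is attained by $B=A/(1-d^2)$ for any minimizer $A$.

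**Proof.** If $B\in\mathcal B$ gives a regular splitting, then Lemma 2.2 shows that
$$d\le\nu\big(M-(1-w^2)B\big)\le w<1.$$
Conversely, if $d<1$, then $B=A/(1-d^2)$ satisfies Lemma 2.2 (b) with $\rho=d$. It therefore gives a regular splitting with $w\le d$. **Q.E.D.**

By Lemma 2.3, $d$ and $A$ are found from the semidefinite program
$$\text{minimize }\rho\qquad\text{subject to}\quad\begin{pmatrix}\rho M+Z&M-A\\M-A^T&\rho M-Z\end{pmatrix}\succeq0,\quad A\in\mathcal B,\quad Z=Z^T.$$

An important case is that of lower triangular $B$. When $X$ is a box, (1.2) is then solved by one sweep through the coordinates. Let $w_\triangle(M)$ be the value of $d$ for this space. For $n\ge2$, let
$$\gamma(M)=\max\frac{\langle x,My\rangle}{\|x\|_M\|y\|_M}<1,$$
where the maximum is over all $1\le k<n$, all real $x\ne0$ supported on $\{1,\dots,k\}$, and all real $y\ne0$ supported on $\{k+1,\dots,n\}$.

For an integrable function $g$ on $[-\pi,\pi]$, let $T_n(g)$ be the $n\times n$ Toeplitz matrix whose $(j,l)$ entry is $\operatorname{av}(g\,e^{-i(j-l)\theta})$. Writing $\hat x(\theta)=\sum_jx_je^{ij\theta}$, we have
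$$x^HT_n(g)\,y=\operatorname{av}\big(g\,\overline{\hat x}\,\hat y\big).\tag{5.1}$$

**Theorem 5.2.**

(a) With $\gamma=\gamma(M)$,
$$\frac{\gamma}{1+\sqrt{1-\gamma^2}}\le w_\triangle(M)\le\gamma.$$

(b) Let $M_n=T_n(g)$, where $g$ is even, nonnegative, integrable and not almost everywhere zero. Then
$$\lim_{n\to\infty}w_\triangle(M_n)=\sup_n\gamma(M_n).$$

The supremum in (b) is the cosine of the angle between past and future for the spectral density $g$, studied by Helson and Szegő [HeS60].

**Proof.** (a) We use Arveson's distance formula [Arv75]. It states that the distance in operator norm from a matrix $U$ to the lower triangular matrices equals the largest norm of its corner blocks $(U_{jl})_{j\le k<l}$. For real $U$, a nearest triangular matrix can be taken real.

Factor $M=LL^T=R^TR$ with $L$ and $R$ lower triangular, and let $U=L^{-1}MR^{-1}$. The substitutions $x\mapsto L^Tx$ and $y\mapsto Ry$ preserve the support conditions in the definition of $\gamma$, and they turn $M$-norms into Euclidean norms. Hence the largest corner norm of $U$ is $\gamma$, and $\|U-T\|=\gamma$ for some lower triangular $T$. The matrix $A=LTR$ is lower triangular, and
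$$|(M-A)[u]|=|(L^Tu)^H(U-T)Ru|\le\gamma M[u],\qquad\forall u.$$
This proves the upper bound.

For the lower bound, let $x,y$ attain $\gamma$ with $\|x\|_M=\|y\|_M=1$. Let $A$ and $Z$ solve the semidefinite program, with value $d$. Then $\langle x,Ay\rangle=0$ and $dM\succeq\pm Z$. Evaluating the block matrix at $(x,-y)$ gives
$$2\gamma\le2d+\langle x+y,Z(x-y)\rangle\le2d+d\,\|x+y\|_M\|x-y\|_M=2d\big(1+\sqrt{1-\gamma^2}\big).$$

(b) Each $M_n$ is positive definite by (5.1). In view of (a), it suffices to show that $\liminf_nw_\triangle(M_n)\ge\gamma(M_m)$ for every fixed $m$. Let $x,y\in\mathbb R^m$ attain $\gamma(M_m)$. The trigonometric polynomial $\overline{\hat x}\,\hat y$ has only positive frequencies.

Let $u_\theta=(e^{-ij\theta})_{j=1}^n$. Then $g_n(\theta)=M_n[u_\theta]/n$ is the $n$-th Fejér mean of $g$. For lower triangular $A$, the function $A[u_\theta]$ has only nonnegative frequencies, so $\operatorname{av}(A[u_\theta]\,\overline{\hat x}\,\hat y)=0$. Taking $A$ optimal for $M_n$, we obtain
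$$\big|\operatorname{av}(g_n\overline{\hat x}\,\hat y)\big|=\frac1n\big|\operatorname{av}\big((M_n-A)[u_\theta]\,\overline{\hat x}\,\hat y\big)\big|\le w_\triangle(M_n)\sqrt{\operatorname{av}(g_n|\hat x|^2)\operatorname{av}(g_n|\hat y|^2)}.$$
As $n\to\infty$, the three averages involving $g_n$ tend to $\langle x,M_my\rangle$, $M_m[x]$ and $M_m[y]$ [cf. (5.1)]. The claim follows. **Q.E.D.**

The cosine $\gamma(M)$ can stay away from one while the condition number of $M$ grows without bound. In the following example a splitting that exploits this can be written down.

**Example 5.1.** Let $0<\alpha<1$ and $M=T_n(|1-e^{i\theta}|^\alpha)$. This is a discrete fractional Laplacian of order $\alpha$, and (1.1) over a box is the corresponding obstacle problem. Let $c=\cos(\pi\alpha/2)$, and take the real lower triangular matrix
$$B=c^{-1}\,T_n\big((1-e^{i\theta})^\alpha\big).$$
The argument $\varphi$ of $(1-e^{i\theta})^\alpha$ satisfies $\cos\varphi\ge c$, so $|1-ce^{i\varphi}|^2\le1-c^2$. By (5.1), $\nu(M-c^2B)\le\sin(\pi\alpha/2)$. Lemma 2.2 then shows that the splitting is regular, and Theorem 3.1 gives, for the exact algorithm,
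$$f(x^r)-f^*\le12\,\sin^{2r}(\pi\alpha/2)\,\big(f(x^0)-f^*\big).$$
This bound on the number of sweeps is independent of $n$, of $q$ and of the obstacles.

## 6 Conclusion and Extensions

We have shown that the worst constraints for a regular splitting can be taken to be linear equations. The resulting rate is given by $w$ when $M$ is positive definite, and by $\kappa(\sigma)$, up to an absolute factor in the number of iterations, under quadratic growth.

The iteration (1.2) also makes sense for variational inequalities with non-symmetric $M$, but there the conclusion is false. Identify $\mathbb R^2$ with $\mathbb C$, let $J$ be the real matrix of multiplication by $i$, and take
$$B=I-2J,\qquad C=-2J,\qquad q=0.$$
Both $B+C$ and $B-C=I$ are positive definite. Since $J[u]$ is imaginary with modulus at most $u^Hu$, we have $w=2/\sqrt5$, also after doubling. On an affine set, every eigenvalue of the iteration has the form $-C[u]/B[u]$, so the exact algorithm converges.

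Now let $X$ be the triangle with vertices $1,\zeta,\zeta^2$, where $\zeta=e^{2\pi i/3}$. We have
$$-(B\zeta^{r+1}+C\zeta^r)=(\sqrt3-1+i)\,\zeta^{r+1}.$$
This vector makes an angle less than $\pi/3$ with $\zeta^{r+1}$, so it lies in the normal cone of $X$ at that vertex. Hence $x^r=\zeta^r$ satisfies (1.2) with $h^r=0$, and the iterates cycle forever.

Some questions remain open. Without doubling, Theorems 3.1 and 3.2 determine the worst value of $1-\rho^2$ only within a factor of three. We do not know the best constant in (3.1). Finally, our upper bounds apply to boxes, but our lower bounds, and hence the optimality in Section 5, refer to general polyhedral sets. A given splitting may be faster on every box than $w$ indicates, and it would be of interest to find its exact rate on that class.
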